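# The Optimal Error of Memoryless Resource Allocation with Noisy Communication and Known Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract:** Link noise makes the resource allocation algorithm of Cheng and Langbort drift away from its constraint. We determine how much of the resulting error can be removed by changing the steps, the weights or the update function. We assume Gaussian noise, symmetric two-way links, a known horizon $T$ and known curvatures at the optimum. For quadratic costs, the best worst-case optimality gap over all time-varying weights is $(\kappa+o(1))\ln^2T/T$. The constant $\kappa$ is explicit and does not involve the spectral gap. Nonlinear rules cannot improve it if they use only current gradient differences, are feasible in the mean, and have expected quadratic variation $o(\ln T)$. The upper bound extends to smooth convex costs. On a path of an even number $n$ of identical agents, the best product of running time and (small) constraint variance at accuracy $\varepsilon$ has order $n^5\ln^2(1/\varepsilon)$ with nonnegative weights, but only $n^2+n\ln^2(1/\varepsilon)$ with signed weights.

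**Keywords:** sensor networks, resource allocation, noisy consensus, lower bounds.

## 1. INTRODUCTION

In the method of Xiao and Boyd (2006), neighboring agents trade a resource in proportion to the difference of their marginal costs, and the total is conserved. Cheng and Langbort (2011) added computation and communication noise to this model and used a fixed weight matrix with decreasing steps. They showed that the cost converges almost surely, and that the limit is optimal when the links are noiseless. Over noisy links, the total is conserved only in the mean. They left open the convergence rate and the choice of the step size.

Every weight that moves the resource also injects noise into the total. We find the exact asymptotic cost of this conflict. With a fixed weight matrix, the best steps give an optimality gap of order $\ln^2T/T$, with a constant set by the slowest mode of the network (Proposition 3). Our main result, Theorem 6, shows that time-varying weights, and a broad class of nonlinear updates, cannot improve this order. However, when the curvatures at the optimum are known, time-varying weights remove the dependence on the slowest mode. For $n$ agents with quadratic costs of unit curvature, joined by $m$ edges of noise variance $\sigma^2$, the optimal gap is

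$$
(1+o(1))\,\frac{\sigma^2(n-1)^2}{16\,nm}\,\frac{\ln^2T}{T}
$$

on every connected graph. In particular, a path is asymptotically as good as a star.

Section 2 treats fixed weights, and Section 3 constructs the time-varying weights. Section 4 proves the lower bound and the main theorem. Section 5 gives bounds on the path that are sharp in order at finite accuracy, and shows that negative weights are necessary there. Section 6 concludes.

### 1.1 Problem Formulation

Consider a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with edge set $E$ and neighbor sets $N_i$. From a feasible starting point $x(0)$, the agents seek the solution $x^*$, with value $F^*$, of

$$
\min_x\ F(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^\top x=c. \tag{1}
$$

At step $k$, agent $j$ computes $r_j(k)=f_j'(x_j(k))+\xi_j(k)$. Its neighbor $i$ receives $r_j(k)+v_{ij}(k)$ and forms the difference

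$$
y_{ij}(k)=r_j(k)+v_{ij}(k)-r_i(k).
$$

**Assumption 1.** All $\xi_j(k)$ and $v_{ij}(k)$ are independent centered Gaussian variables. Their variances are $\nu^2>0$ and $\sigma_{ij}^2=\sigma_{ji}^2>0$, respectively.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, strictly convex and coercive, with bounded second derivative. The curvatures $h_i=f_i''(x_i^*)$ are positive and known to the designer.

Write $H=\operatorname{diag}(h_i)$, $\|u\|_H^2=u^\top Hu$, and

$$
d=n-1,\qquad S=\sum_i\frac1{h_i},\qquad \Gamma=\sum_{\{i,j\}\in E}\frac{(h_i+h_j)^2}{2\sigma_{ij}^2}.
$$

Let $\mathcal Q$ be the set of instances with $f_i(x_i)=h_i(x_i-a_i)^2/2$ and feasible $x(0)$ such that $\|x(0)-x^*\|_H\le1$. The designer knows the graph, the noise variances, $H$ and $T$, but not the instance.

A *memoryless rule* is a recursion

$$
x(k+1)=x(k)+\Phi(k),\qquad \Phi_i(k)=\varphi_{i,k}\big((y_{ij}(k))_{j\in N_i}\big),\qquad 0\le k<T, \tag{2}
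$$

with Borel functions $\varphi_{i,k}$. We require it to be *feasible in the mean*: for every value of the gradient vector, $\Phi(k)$ is square integrable and $\mathbf 1^\top\Phi(k)$ has mean zero. Its gap, drift and quadratic variation are

$$
\Delta=\sup_{\mathcal Q}\big(\mathbb E F(x(T))-F^*\big),\qquad
V=\sup_{\mathcal Q}\mathbb E(\mathbf 1^\top x(T)-c)^2,\qquad
Q=\sup_{\mathcal Q}\sum_{k<T}\mathbb E\|\Phi(k)\|_H^2.
$$

We always assume $Q<\infty$. A rule is *$\varepsilon$-accurate* if $\mathbb E\|x(T)-x^*\|_H^2\le\varepsilon^2$ throughout $\mathcal Q$.

A matrix $W$ is *admissible* if $W\mathbf 1=0$, $\mathbf 1^\top W=0$, and $W_{ij}=0$ for $j\notin N_i\cup\{i\}$. No symmetry or sign condition is imposed. A *linear rule* is given by admissible matrices $W(k)$ through

$$
x_i(k+1)=x_i(k)-\sum_{j\in N_i}W_{ij}(k)\,y_{ij}(k). \tag{3}
$$

The Cheng–Langbort algorithm is the case $W(k)=\gamma(k)W$.

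Nonlinear examples are $\Phi_i(k)=\gamma(k)\sum_jw_{ij}\psi(y_{ij}(k))$ with $w_{ij}=w_{ji}$ and $\psi$ odd and bounded, such as a sign, a saturation or a finite quantizer. For these, $Q=O(\sum_k\gamma(k)^2)$.

### 1.2 Previous Work

The closest work is that of Kar and Moura (2009) on noisy averaging, which corresponds to $H=I$. They show that the variance of the limit is proportional to $\sum\gamma(k)^2$, bound the decay of the mean error by $\exp(-\lambda_2\sum\gamma(k))$, where $\lambda_2$ is the algebraic connectivity, and point out the trade-off. Proposition 3 optimizes that trade-off and serves as our baseline.

Fixed weights are optimized by Xiao et al. (2007), and step sizes by Mosquera et al. (2010). Rajagopal and Wainwright (2011) express asymptotic errors through the Laplacian spectrum. Our bounds range over all weight sequences and over nonlinear rules. The methods of Noorshams and Wainwright (2011) and Yi et al. (2018) keep additional variables at each node, so they lie outside (2).

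For noiseless links, Olshevsky and Tsitsiklis (2010) prove a lower bound for memoryless averaging, and Hendrickx et al. (2014) study finite-time averaging with time-varying signed weights. Finite-time schemes need a singular update matrix, and one such step already causes a drift that does not vanish as $T\to\infty$.

We borrow four ideas.

- Equalizing decay rates by rotation goes back to Arnold et al. (1983); see also Crauel et al. (2007).
- Costello and Egerstedt (2015) realize linear maps of positive determinant by local rules. Lemma 4 is a version for symmetric, sum-preserving weights.
- Entropy accounting for feedback is used by Touchette and Lloyd (2000) and Nair and Evans (2004). Here the entropy removed is charged to the constraint variance.
- Our lower bound for nonnegative weights adapts the comparison of two potentials in Paterson et al. (2009).

## 2. PRELIMINARIES

Equip $X=\{z:\mathbf 1^\top z=0\}$ with the $H$-inner product, and let $\Pi$ be the $H$-orthogonal projection onto $X$. Put $e=x-x^*$, $z=\Pi e$ and $s=\mathbf 1^\top e$. Then

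$$
e=z+\frac sS H^{-1}\mathbf 1,\qquad \|e\|_H^2=\|z\|_H^2+\frac{s^2}S. \tag{4}
$$

Feasibility in the mean makes $s(k)$ a martingale with $s(0)=0$. Also, $\nabla F(x^*)=\lambda^*\mathbf 1$ for some $\lambda^*$. On $\mathcal Q$ we therefore have

$$
\mathbb EF(x(T))-F^*=\tfrac12\mathbb E\|e(T)\|_H^2,\qquad\text{so}\qquad \Delta\ge \frac V{2S}. \tag{5}
$$

Define a norm on admissible matrices by $|W|^2=\sum_i\sum_{j\in N_i}\sigma_{ij}^2W_{ij}^2$. Only link noise enters $s$ under a linear rule. Hence, whatever the costs,

$$
\mathbb E s(T)^2=V=\sum_{k<T}|W(k)|^2. \tag{6}
$$

For admissible $W$ we have $W_{ii}=-\sum_{j\ne i}W_{ij}=-\sum_{j\neq i}W_{ji}$. The Cauchy–Schwarz inequality then gives

$$
\operatorname{tr}(WH)=-\sum_i\sum_{j\in N_i}\frac{h_i+h_j}2W_{ij}\le\sqrt\Gamma\,|W|. \tag{7}
$$

We also use the elementary bound

$$
\ln|1-\mu|\ge-\operatorname{Re}\mu-|\mu|^2\qquad(\mu\in\mathbb C,\ |\mu|\le\tfrac12). \tag{8}
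$$

**Proposition 3.** Let Assumption 1 hold. Let $W$ be admissible, symmetric and positive definite on $\mathbf 1^\perp$, and let $\lambda$ be the least eigenvalue of $WH$ on $X$. The infimum of $\Delta$ over the rules $W(k)=\gamma(k)W$, with arbitrary real steps, is

$$
(1+o(1))\,\frac{|W|^2}{8S\lambda^2}\,\frac{\ln^2T}T.
$$

The constant step $\gamma=\ln T/(2\lambda T)$ attains this value.

*Proof.* For the lower bound we may assume $\Delta\le T^{-1}\ln^3T$. By (5), the rule is then $\varepsilon$-accurate with

$$
\ln(1/\varepsilon)=(\tfrac12-o(1))\ln T,\qquad V=o(1). \tag{9}
$$

By (6), $\sum\gamma(k)^2=o(1)$. Starting from a unit eigenvector for $\lambda$ and taking means gives $\prod_k|1-\lambda\gamma(k)|\le\varepsilon$. By (8) and (6), $\ln(1/\varepsilon)\le\lambda\sqrt{TV}/|W|+o(1)$. Now apply (5).

With the stated step and large $T$, the matrix $I-\gamma WH$ has norm $1-\gamma\lambda$ on $X$. Hence

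$$
\mathbb E\|z(T)\|_H^2\le\exp(-2\gamma\lambda T)+O(\gamma)=O(\ln T/T).
$$

Since $V=T\gamma^2|W|^2$, the claim follows from (4) and (5). $\square$

## 3. ALGORITHM

By (7), the quantity $\sqrt\Gamma$ limits how fast weights of unit norm can shrink volume in $X$. We use the matrix that attains this limit, and occasionally rotate the error so that all directions share the contraction equally.

A *program* of length $\ell$ is a piecewise constant function $\mathcal W(t)$, $0\le t\le\ell$, whose values are symmetric admissible matrices with $|\mathcal W(t)|=1$. It *realizes* the transition matrix of $\dot e=-\mathcal W(t)He$ over $[0,\ell]$. This matrix preserves $X$ and fixes $H^{-1}\mathbf 1$. *Sampling* a program with mesh $\delta$ means running (3) with

$$
W(k)=\int_{k\delta}^{(k+1)\delta}\mathcal W(t)\,dt, \tag{10}
$$

where $\mathcal W(t)=0$ for $t>\ell$. Note that $|W(k)|\le\delta$.

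**Lemma 4.** Every linear map of $X$ with positive determinant is realized by a program.

*Proof.* If finitely many operators $A_j$ generate $\mathfrak{gl}(X)$ as a Lie algebra, then every map of positive determinant is a finite product of factors $\exp(tA_j)$ with $t\in\mathbb R$ (Jurdjevic and Sussmann, 1972).

For an edge $\{i,j\}$, let $b_{ij}\in X$ be the difference of the $i$th and $j$th coordinate vectors. Write $u^*=u^\top H$. For every edge vector $u$, the matrices $\pm uu^\top$ are admissible. It thus suffices to show that the Lie algebra $\mathfrak g$ generated by the operators $uu^*$ is $\mathfrak{gl}(X)$.

Let $u,v$ belong to distinct edges with a common endpoint. Then $u^*v\ne0$, and

$$
[uu^*,vv^*]=(u^*v)(uv^*-vu^*),
$$
$$
[uu^*,uv^*-vu^*]=(u^*u)(uv^*+vu^*)-2(u^*v)uu^*.
$$

Thus $uv^*\in\mathfrak g$. The identity $[uv^*,vw^*]=(v^*v)uw^*-(w^*u)vv^*$ shows that this relation between edge vectors is transitive. Since the graph is connected, it holds for all pairs. The edge vectors span $X$, so $\mathfrak g=\mathfrak{gl}(X)$. $\square$

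Define

$$
W_0=\frac1{\sqrt\Gamma}\sum_{\{i,j\}\in E}\frac{h_i+h_j}{2\sigma_{ij}^2}\,b_{ij}b_{ij}^\top.
$$

Then $|W_0|=1$ and $\operatorname{tr}(W_0H)=\sqrt\Gamma$. Let $u_1,\dots,u_d$ be an $H$-orthonormal eigenbasis of $W_0H$ on $X$. Define $R$ by $Ru_j=u_{j+1}$ for $j<d$ and $Ru_d=(-1)^{d-1}u_1$. Since $\det R=1$, some program of length $\ell_R$ realizes $R$.

Fix $\tau$ such that $\rho=\exp(-\tau\sqrt\Gamma)<1/2$. One *period* consists of $d$ repetitions of the following: run $W_0$ for time $\tau$, then run the program for $R$. Its length is $p=d(\tau+\ell_R)$. Each basis vector meets each eigenvalue exactly once, so a period realizes

$$
\big(R\exp(-\tau W_0H)\big)^d=\pm\rho I\quad\text{on }X. \tag{11}
$$

For a large horizon $T$, set

$$
B=\lceil\sqrt{\ln T}\rceil,\qquad N=\left\lceil\frac{\ln T}{2\ln(1/(2\rho))}\right\rceil,\qquad q=\left\lfloor\frac T{B+N}\right\rfloor,\qquad\delta=\frac pq.
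$$

The program runs $W_0$ for a warm-up time $Bp$ and then runs $N$ periods. Our algorithm samples this program with mesh $\delta$. The weights are computed offline, and the messages and states are those of the original algorithm.

## 4. PROPERTIES

### 4.1 Noise Effects

We first show that accuracy forces drift. Let $\beta$ be a constant such that $\|WH\|_F^2\le\beta|W|^2$ for all admissible $W$, where $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 5.** Let Assumption 1 hold.

(a) Every $\varepsilon$-accurate linear rule with $\beta V\le1/4$ satisfies
$$
d\ln\frac1\varepsilon\le\sqrt{\Gamma TV}+\frac14.
$$

(b) Every $\varepsilon$-accurate memoryless rule satisfies
$$
d\ln\frac1{3\varepsilon}\le\sqrt{\Gamma TV}+\frac{\max_i h_i}{2\nu^2}\,Q.
$$

*Proof.* (a) On $\mathcal Q$, the mean error is propagated by the product of the matrices $I-W(k)H$. By Jensen's inequality, this product has norm at most $\varepsilon$ on $X$. Its determinant on $X$ therefore has modulus at most $\varepsilon^d$.

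By Schur's inequality, the eigenvalues $\mu$ of $W(k)H$ satisfy $\sum|\mu|^2\le\beta|W(k)|^2\le1/4$. The range of $W(k)H$ lies in $X$, so restriction to $X$ preserves the trace. From (8), (7) and (6),

$$
d\ln\frac1\varepsilon\le\sum_k\Big(\operatorname{tr}(W(k)H)+\beta|W(k)|^2\Big)\le\sqrt{\Gamma TV}+\frac14.
$$

(b) Fix quadratic costs and draw $e(0)$ uniformly from the unit ball of $X$, independently of the noise. All expectations below include this draw. Consider one step and drop the index $k$.

*Step 1: an effective weight matrix.* Define $W=-\nu^{-2}\,\mathbb E[\Phi\xi^\top]$. We claim that

$$
W\text{ is admissible},\qquad |W|^2\le\mathbb E(\mathbf 1^\top\Phi)^2. \tag{12}
$$

Given the state, $\Phi_i$ is a function of the Gaussian variables $\xi_l+v_{il}-\xi_i$, $l\in N_i$. Each of the following centered Gaussian variables is uncorrelated with all of them, and hence is independent of $\Phi_i$:

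$$
\xi_j\ \ (j\notin N_i\cup\{i\}),\qquad \mathbf 1^\top\xi,\qquad \frac{\xi_j}{\nu^2}-\frac{v_{ij}}{\sigma_{ij}^2}\ \ (j\in N_i).
$$

The first gives the required zero entries of $W$. The second gives $W\mathbf 1=0$. The third gives $\mathbb E[v_{ij}\Phi_i]=-\sigma_{ij}^2W_{ij}$.

Only agent $i$ sees $v_{ij}$, so also $\mathbb E[v_{ij}\mathbf 1^\top\Phi]=-\sigma_{ij}^2W_{ij}$. Bessel's inequality for the orthonormal family $v_{ij}/\sigma_{ij}$ yields the bound in (12).

Finally, the mean of $\mathbf 1^\top\Phi$ vanishes when $r\sim\mathcal N(g,\nu^2I)$, for every $g\in\mathbb R^n$. These laws form an exponential family, so we may differentiate in $g$ under the integral. This gives $\mathbb E[\xi\,\mathbf 1^\top\Phi\mid x]=0$. Hence $\mathbf 1^\top W=0$, and (12) is proved.

*Step 2: the entropy removed in one step.* Let $\operatorname{Ent}$ denote differential entropy, with volume on $X$ induced by the $H$-inner product.

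By (4), $\nabla F(x)-Hz$ is a multiple of $\mathbf 1$. Hence $\Phi$ is a function of $\tilde r=Hz+\xi$ and of the vector $v$ of link noises. Put $z^+=z+\Pi\Phi$. The maps

$$
(z,\xi,v)\mapsto(z,\tilde r,v)\mapsto(z^+,\tilde r,v)\mapsto(z^+,\tilde r-Hz^+,v)
$$

are measurable shears, so they are bijections that preserve volume. Note that $\tilde r-Hz^+=\xi-H\Pi\Phi$. Independence of $z,\xi,v$ and subadditivity of entropy give

$$
\operatorname{Ent}(z)+\operatorname{Ent}(\xi)\le\operatorname{Ent}(z^+)+\operatorname{Ent}(\xi-H\Pi\Phi).
$$

All second moments are finite, so by induction on $k$ all these entropies are finite. Bounding the last entropy by its cross-entropy with respect to $\mathcal N(0,\nu^2I)$, we obtain

$$
\operatorname{Ent}(z)-\operatorname{Ent}(z^+)\le\frac{\mathbb E\|\xi-H\Pi\Phi\|^2-\mathbb E\|\xi\|^2}{2\nu^2}
=\operatorname{tr}(H\Pi W)+\frac{\mathbb E\|H\Pi\Phi\|^2}{2\nu^2}.
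$$

Since $\Pi W=W$, equations (7) and (12) imply

$$
\operatorname{Ent}(z)-\operatorname{Ent}(z^+)\le\sqrt{\Gamma\,\mathbb E(\mathbf 1^\top\Phi)^2}+\frac{\max_ih_i}{2\nu^2}\,\mathbb E\|\Phi\|_H^2. \tag{13}
$$

*Step 3: summation.* The unit ball contains a cube of side $2/\sqrt d$, so $\operatorname{Ent}(z(0))\ge d\ln(2/\sqrt d)$. Accuracy and the Gaussian maximum entropy bound give

$$
\operatorname{Ent}(z(T))\le\tfrac d2\ln(2\pi\mathrm e\,\varepsilon^2/d).
$$

The total entropy decrease is therefore at least $d\ln(1/(3\varepsilon))$. The martingale property gives $\sum_k\mathbb E(\mathbf 1^\top\Phi(k))^2=\mathbb Es(T)^2\le V$. Summing (13) and applying Cauchy–Schwarz proves (b). $\square$

### 4.2 Convergence Analysis

We now show that the algorithm of Section 3 meets this bound.

**Theorem 6.** Let Assumption 1 hold, fix the network and $H$, and put

$$
\kappa=\frac{(n-1)^2}{8S\Gamma}.
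$$

(a) Every sequence of linear rules indexed by $T$, and every sequence of memoryless rules with $Q=o(\ln T)$, satisfies $\Delta\ge(\kappa-o(1))\ln^2T/T$.

(b) For every $\eta>0$ there is a $\tau$ such that the algorithm of Section 3 satisfies

$$
\limsup_{T\to\infty}\ \frac T{\ln^2T}\big(\mathbb EF(x(T))-F^*\big)\le\kappa+\eta
$$

for all costs obeying Assumption 2 and all feasible $x(0)$. The bound is uniform on $\mathcal Q$.

In particular, the infimum of $\Delta$ over linear rules is $(\kappa+o(1))\ln^2T/T$.

*Proof.* (a) We may assume $\Delta\le T^{-1}\ln^3T$, so that (9) holds. Theorem 5 gives $\Gamma TV\ge(1-o(1))\,d^2\ln^2T/4$. Now apply (5).

(b) Constants in this proof may depend on $\tau$ and on the instance, but not on $T$. They can be chosen uniformly on $\mathcal Q$, where the error recursion does not depend on the $a_i$.

We have $\delta=O(\ln T/T)$. By (6),

$$
V\le(B+N)q\delta^2=(1+o(1))\left(\frac{d(\tau+\ell_R)}{2(\tau\sqrt\Gamma-\ln2)}\right)^2\frac{\ln^2T}T. \tag{14}
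$$

The recursion reads $x(k+1)=x(k)-W(k)\nabla F(x(k))+\zeta(k)$. The $\zeta(k)$ are independent centered Gaussian vectors with covariances $O(\delta^2)$.

Let $\mathcal G$ be the event that $\|\sum_{l<k}\zeta(l)\|_H\le T^{-1/4}$ for all $k\le T$. These sums have covariances $O(\ln^2T/T)$, so $\mathbb P(\mathcal G^c)$ decays faster than every power of $T$. On $\mathcal G$ we have $|s(k)|\le\sqrt S\,T^{-1/4}$.

We compare the recursion with the equation $\dot x=-\mathcal W(t)\nabla F(x)$. Start both at a sampling time, from the same point of a fixed bounded set. Let $\omega$ be the largest norm of the subsequent partial sums of $\zeta$ over a stretch of program time $t$. Since $\nabla F$ is globally Lipschitz, (10) has local truncation error $O(\delta^2\exp(Ct))$. By the discrete Gronwall inequality, the two solutions differ at the end of the stretch by at most

$$
C\exp(Ct)\,(\omega+\delta). \tag{15}
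$$

*Warm-up.* The flow of $W_0$ preserves feasibility, and it strictly decreases $F$ at every feasible point other than $x^*$. By coercivity and LaSalle's principle, it converges to $x^*$. Since $B\to\infty$ and $\exp(CBp)=T^{o(1)}$, (15) gives $\|e(Bq)\|_H=o(1)$ uniformly on $\mathcal G$.

*Periods.* Let $P$ be the flow map of one period, in error coordinates. It is continuously differentiable and fixes $0$. Its derivative there is (11) on $X$ and the identity on $H^{-1}\mathbf 1$. Hence, in a fixed neighborhood of $0$,

$$
\|\Pi P(e)\|_H\le\rho\|\Pi e\|_H+\rho\|e\|_H.
$$

Put $Z_j=\|z(jq)\|_H$, and let $\omega_j$ be the value of $\omega$ for the steps $jq,\dots,(j+1)q-1$. If $B\le j<B+N$ and $e(jq)$ lies in that neighborhood, then (4) and (15) give

$$
Z_{j+1}\le2\rho Z_j+\rho\,|s(jq)|/\sqrt S+C(\omega_j+\delta). \tag{16}
$$

On $\mathcal G$ we have $\omega_j\le2T^{-1/4}$. Since $2\rho<1$, induction shows that, for large $T$, (16) holds on $\mathcal G$ in all $N$ periods and that $\|e(T)\|_H=o(1)$ there.

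Doob's inequality gives $\mathbb E\omega_j^2=O(\delta)$. Also, $\mathbb Es(jq)^2\le V$ and $(2\rho)^N\le T^{-1/2}$. Taking $L^2$ norms on $\mathcal G$ in (16) and iterating yields

$$
\Big(\mathbb E\big[\|z(T)\|_H^2;\mathcal G\big]\Big)^{1/2}\le T^{-1/2}+\frac\rho{1-2\rho}\sqrt{\frac VS}+O(\sqrt\delta). \tag{17}
$$

The first and last terms on the right are $o(\ln T/\sqrt T)$.

*The event $\mathcal G^c$.* We always have $\|e(k+1)\|_H\le(1+C\delta)\|e(k)\|_H+\|\zeta(k)\|_H$. Since $T\delta=O(\ln T)$, the fourth moment of $e(T)$ is at most polynomial in $T$. By Cauchy–Schwarz, $\mathbb E[\|e(T)\|_H^2;\mathcal G^c]=o(1/T)$.

*The gap.* The quantity $F(x^*+e)-F^*-\lambda^*\mathbf 1^\top e$ is $O(\|e\|_H^2)$ everywhere, and equals $(\frac12+o(1))\|e\|_H^2$ as $e\to0$. Using $\mathbb Es(T)=0$, (4), (14) and (17), we find that the limit superior in (b) is at most

$$
\frac1{2S}\left(1+\frac{\rho^2}{(1-2\rho)^2}\right)\left(\frac{d(\tau+\ell_R)}{2(\tau\sqrt\Gamma-\ln2)}\right)^2.
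$$

This tends to $\kappa$ as $\tau\to\infty$. $\square$

## 5. EXAMPLE: THE PATH

### 5.1 Setup

Take the path on an even number $n\ge4$ of agents, with $h_i=\sigma_{ij}=\nu=1$. Comparing row and column sums, starting at one end, shows that every admissible matrix is symmetric. It is determined by its edge weights $w_i=-W_{i,i+1}$, and

$$
|W|^2=2\|w\|^2,\qquad\|W\|\le4\max_i|w_i|,\qquad\|W\|_F^2\le3|W|^2,\qquad\Gamma=2(n-1).
$$

For fixed weights, the Rayleigh quotient of the vector $(i-\frac{n+1}2)_i$ gives $\lambda\le12\sum_iw_i/(n(n^2-1))$. It follows that the constant in Proposition 3 is at least

$$
\frac{n^2(n+1)^2}{36}\,\kappa.
$$

For $n=20$, the best fixed matrix thus loses a factor of at least $4900$. This comparison is asymptotic in $T$. The next theorem gives a separation at finite accuracy and polynomial horizons.

### 5.2 Results

**Theorem 7.** There is an absolute constant $C$ such that the following holds on these paths for all $0<\varepsilon\le1/16$.

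(a) Every $\varepsilon$-accurate linear rule with $V\le1/12$ has
$$
TV\ge C^{-1}\big(n^2+n\ln^2(1/\varepsilon)\big).
$$

(b) If, in addition, all its edge weights are nonnegative, then
$$
TV\ge C^{-1}n^5\ln^2(1/\varepsilon).
$$

(c) For $T\ge Cn^5\varepsilon^{-2}\ln^2(1/\varepsilon)$, each bound is attained in its class up to an absolute factor.

*Proof.* Put $\Lambda=\sum_k\|w(k)\|$. By (6), $TV\ge2\Lambda^2$, and $V\le1/12$ gives $\|w(k)\|\le1/4$. Let $M$ be the product of the matrices $I-W(k)$. Let $\chi$ be the vector equal to $-1$ on the left half of the path and $+1$ on the right half. Accuracy implies $\|M\chi\|\le\varepsilon\sqrt n$.

(a) Theorem 5(a), with $\beta=3$, gives $TV\ge C^{-1}n\ln^2(1/\varepsilon)$. It remains to show that $\Lambda>n/192$. Suppose not.

Expand $M=I+\sum_{j\ge1}M_j$, where $M_j$ collects the products of exactly $j$ factors $-W(k)$. The vector $M_j\chi$ is supported on the $2j$ central nodes. Thus the terms with $1\le j\le n/4$ all vanish on a common set of at least $n/2$ nodes. For $j>n/4$,

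$$
\|M_j\|\le\frac{(4\Lambda)^j}{j!}\le\left(\frac{12\Lambda}j\right)^j\le4^{-j}.
$$

Therefore $\|M\chi\|\ge\sqrt{n/2}-\sqrt n/12>\varepsilon\sqrt n$, a contradiction.

(b) Weights in $[0,1/4]$ preserve nondecreasing vectors and the cube $[-1,1]^n$, and they satisfy $0\preceq W\preceq I$. Put $\Lambda_0=n^{5/2}/32\ge1$. We claim that any product $A$ of such steps with $\sum_k\|w(k)\|\le\Lambda_0$ satisfies

$$
\chi^\top Ax\ge\tfrac14\,\chi^\top x\quad\text{for all nondecreasing }x. \tag{18}
$$

Apply the factors of $A$ in reverse order to $\chi$, so that the evolving vector $u$ ends at $A^\top\chi$. Define

$$
D_i=u_{i+1}-u_i\ge0,\qquad U_i=-\sum_{j\le i}u_j.
$$

Then $U$ is concave, $U_0=U_n=0$, and $\sum_iD_i\le2$. Initially $U_i=\min(i,n-i)$, so $\sum_iU_i=n^2/4$.

One step lowers $\sum_iU_i$ by $\sum_iw_iD_i$. It lowers $\|u\|^2$ by at least $u^\top Wu=\sum_iw_iD_i^2$, so the latter quantities sum to at most $n$ over all steps. Hölder's inequality, first over $i$ and then over $k$, gives

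$$
\sum_k\sum_iw_iD_i\le\sum_k\Big(\sum_iw_iD_i^2\Big)^{1/3}\|w\|^{2/3}\Big(\sum_iD_i\Big)^{1/3}\le(2n)^{1/3}\Lambda_0^{2/3}=\frac{n^2}8.
$$

Hence $\sum_iU_i\ge n^2/8$ at the end. Concavity gives $U_i+U_{n-i}\le2U_{n/2}$, so $U_{n/2}\ge n/8$. By concavity again, $U_i\ge\frac14\min(i,n-i)$ for all $i$. Since $u^\top x=\sum_iU_i(x_{i+1}-x_i)$, this proves (18).

Split the rule greedily into at most $1+2\Lambda/\Lambda_0$ consecutive blocks to which (18) applies. Then

$$
\varepsilon n\ge\chi^\top M\chi\ge4^{-1-2\Lambda/\Lambda_0}\,n.
$$

As $\varepsilon\le1/16$, we get $\Lambda\ge\frac14\Lambda_0\log_4(1/\varepsilon)$, which proves (b).

(c) We first reduce the claim to the construction of programs. Suppose a program of length $\ell\ge1$ realizes a map of norm at most $\varepsilon/2$ on $X$. Suppose also that its transition matrices over all subintervals have norm at most $K$.

Sample it with $\delta=\ell/T$, so that $TV\le\ell^2$. Each $I-W(k)$ differs from the exact transition matrix by $O(\delta^2)$. For $T\ge K^2\ell^2$, every product of consecutive factors is therefore perturbed by at most

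$$
K\big((1+O(K\delta^2))^T-1\big)=O(K^2\ell^2/T).
$$

The noise added in one step has second moment $\|W(k)\|_F^2+|W(k)|^2\le4\delta^2$. It contributes $O(K^2\ell^2/T)$ to the final squared error. Thus the rule is $\varepsilon$-accurate, with $V\le1/12$, once $T$ exceeds an absolute multiple of $K^2\ell^2/\varepsilon^2$.

*Nonnegative weights.* Use equal edge weights. The least positive eigenvalue of the unweighted Laplacian is at least $4/n^2$. Hence $\ell=O(n^{5/2}\ln(1/\varepsilon))$ suffices, with $K=1$.

*Signed weights.* The two maps

$$
(u,\mu,\alpha)\mapsto(\alpha,u,\mu), \tag{19}
$$
$$
(\alpha,\alpha',u,\mu)\mapsto(u+2\alpha'-2\mu,\ \mu,\ 2\mu-\alpha',\ \alpha) \tag{20}
$$

preserve the sum, fix constant vectors, and have determinant $1$. By Lemma 4, each is realized on consecutive nodes by a fixed program of length $O(1)$.

Apply the following operations to $z\in X$. The entry $\mu$ carries a running mean, and the entry $u$ balances the sum.

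1. Average nodes $1$ and $2$, and call their contents $(u,\mu)$.
2. For $i=3,\dots,n$, shrink the difference across the edge $\{i-1,i\}$ by the factor $1-2/i\ge1/3$. This makes $\mu$ the mean of $z_1,\dots,z_i$. Then apply (19) on the nodes $i-2,i-1,i$. At the end, $(u,\mu)$ occupies the last two nodes and $\mu=0$.
3. Average the pairs $\{1,2\},\dots,\{n-3,n-2\}$ in parallel.
4. Move $(u,\mu)$ back to the first two nodes by repeated use of (20). Each pair $(\alpha,\alpha)$ that it passes becomes $(-\alpha,\alpha)$.
5. Average the pairs $\{3,4\},\dots,\{n-1,n\}$ in parallel.

Afterwards, nodes $2,\dots,n$ hold zero. So does node $1$, because the sum is zero.

Operations 2 and 4 have length $O(n)$. Any consecutive portion of operation 4 has norm $O(n)$: up to permutations and signs, it adds $2\mu$ to fewer than $n$ entries, and adds fewer than $n$ terms $2\alpha'-2\mu$ to $u$. Every other completed move has norm at most $1$.

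Exact averaging is singular. We replace it in operations 1, 3 and 5 by shrinking the differences by a factor $\theta$, which takes length $O(\sqrt n\ln(1/\theta))$. The overall map then changes by $O(n\theta)$. Choosing $\theta$ as a small multiple of $\varepsilon/n$ gives

$$
\ell=O\big(n+\sqrt n\ln(1/\varepsilon)\big),\qquad K=O(n).
$$

The stated horizon suffices for both programs. $\square$

### 5.3 Discussion and Future Work

Theorem 7 identifies the source of the gain. On the path, varying nonnegative weights in time improves on constant weights by at most a constant factor. The improvement requires steps that move the resource toward an agent with a higher marginal cost.

The constructions use the graph, the horizon and the curvatures at the optimum. The $o(1)$ term in Theorem 6 is for a fixed network, and we have not bounded $\ell_R$ on general graphs. The lower bounds remain valid if the curvatures are unknown, but we do not know the optimal constant in that case.

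## 6. CONCLUSION

With Gaussian noise, symmetric links and known curvatures, the best worst-case gap of the Cheng–Langbort recursion on quadratic costs, over all weight sequences, is asymptotic to $(n-1)^2\ln^2T/(8S\Gamma T)$. The dependence on the spectral gap comes from fixing the weights. The factor $\ln^2T$ persists for all rules of the form (2) that are feasible in the mean and have quadratic variation $o(\ln T)$.

## REFERENCES

Arnold, L., Crauel, H., and Wihstutz, V. (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21(3).

Cheng, A.Z.W. and Langbort, C. (2011). A feasible algorithm for distributed resource allocation with noisy communication and computation. *Proc. 18th IFAC World Congress*, 8939–8944.

Costello, Z. and Egerstedt, M. (2015). From global, finite-time, linear computations to local, edge-based interaction rules. *IEEE Trans. Automat. Control*, 60(8).

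Crauel, H., Damm, T., and Ilchmann, A. (2007). Stabilization of linear systems by rotation. *J. Differential Equations*, 234(2).

Hendrickx, J.M., Jungers, R.M., Olshevsky, A., and Vankeerberghen, G. (2014). Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 50(2).

Jurdjevic, V. and Sussmann, H.J. (1972). Control systems on Lie groups. *J. Differential Equations*, 12(2).

Kar, S. and Moura, J.M.F. (2009). Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise. *IEEE Trans. Signal Process.*, 57(1).

Mosquera, C., López-Valcarce, R., and Jayaweera, S.K. (2010). Stepsize sequence design for distributed average consensus. *IEEE Signal Process. Lett.*, 17(2).

Nair, G.N. and Evans, R.J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43(2).

Noorshams, N. and Wainwright, M.J. (2011). Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links. *IEEE J. Sel. Topics Signal Process.*, 5(4).

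Olshevsky, A. and Tsitsiklis, J.N. (2010). A lower bound for distributed averaging algorithms. arXiv:1003.5941.

Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly*, 116(9).

Rajagopal, R. and Wainwright, M.J. (2011). Network-based consensus averaging with general noisy channels. *IEEE Trans. Signal Process.*, 59(1).

Touchette, H. and Lloyd, S. (2000). Information-theoretic limits of control. *Phys. Rev. Lett.*, 84(6).

Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *J. Optim. Theory Appl.*, 129(3).

Xiao, L., Boyd, S., and Kim, S.-J. (2007). Distributed average consensus with least-mean-square deviation. *J. Parallel Distrib. Comput.*, 67, 33–46.

Yi, P., Lei, J., and Hong, Y. (2018). Distributed resource allocation over random networks based on stochastic approximation. *Systems Control Lett.*, 114.
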